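# Agents Robust to Persistent Shifts Learn Causal Mechanisms but Not Always Their Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what an agent must know about a Partially Observable Markov Decision Process (POMDP) to plan optimally under distribution shifts that do not change over time. The agent has one discounted objective, and each shift perturbs the state variables independently, by the same rule at every timestep. For almost all environments in which each direct cause acts at a single lag, we prove that the agent's policies determine every causal edge and conditional probability table, including those of hidden variables on feedback loops. They need not determine the state-transition function. When all variables have at least three values, or all are influenced by the action, we identify exactly what they determine: the unrolled causal diagram with dates kept only on actions, observations, and the inputs of the current utility. For a broad class of graphs, this gives a cycle criterion for whether the agent must know that an edge is instantaneous or delayed. Finally, we show that shifts correlated across variables within a timestep determine the whole model, without the restrictions on lags and numbers of values.

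## 1 Introduction

Consider an AI system that operates the gates of a reservoir. It observes storms in the mountains. Storms swell a river that it cannot see, and the river fills the reservoir. The system keeps acting optimally after lasting changes to the valley, such as a drier climate or a canal that diverts part of the river. Suppose we now want to reuse its knowledge in a delivery vehicle that has to ford the river. Perhaps a storm swells the river today and the water reaches the reservoir tomorrow. Or perhaps the river swells tomorrow and fills the reservoir at once. The vehicle needs to know which. In this paper, we show that the gate controller must know exactly how storms affect the river and how the river affects the reservoir, yet need not know on which day the river is high.

The idea that good control requires a model goes back to Conant and Ashby [1970]. Richens and Everitt [2024] gave it a causal form: optimal decisions under all mixtures of local interventions almost always determine a causal model [Pearl, 2009] of the environment. For sequential tasks, most results fix the environment and vary the goal, recovering transition probabilities or predictions of observations [Richens et al., 2025, Cifuentes, 2026, Nayebi, 2026, Batra, 2026].

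Ceriscioli and Mohan [2025] extended the causal result to decisions that affect the environment. Applying it to time-homogeneous POMDPs, they concluded that a robust agent learns the intra-temporal edges, the inter-temporal edges, and the state-transition function. Their reduction treats two consecutive timesteps as a one-shot task. It therefore intervenes on yesterday's and today's copies of a variable separately, and it queries an agent that maximizes a single reward. A drier climate, however, acts on every copy alike, and a POMDP agent plans ahead. What must the agent learn if the shifts are time-homogeneous too?

We answer this question for the shifts used in the planning framework of Ceriscioli and Mohan [2026]. Appendix A.4 gives a closer comparison with earlier work. Our contributions are as follows.

1. We prove that robustness to persistent shifts forces the agent to learn all causal edges and mechanisms, for every discount factor (Section 3.1).
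2. We characterize exactly which environments are indistinguishable from the agent's policies, and derive a graphical criterion for the identification of each lag (Section 3.2). The missing information can prevent transfer to another agent (Section 3.3).
3. We prove that synchronized shifts, which are still time-homogeneous, force the agent to learn the entire model (Section 3.4).

## 2 Preliminaries

A *task* consists of:

- a finite set $V$ of state variables, each with a finite set of at least two values;
- a set $V_o\subseteq V$ of observed variables;
- a finite action set $\mathcal A$, containing an idle action $a_0$ and at least one other action $a_1$;
- a utility function $U:\mathcal A\times dom(V_u)\to\mathbb R$, where $V_u\subseteq V$, and a discount factor $\gamma\in[0,1)$.

At time $t$ the agent observes $V_o$, chooses $D_t$, and earns $U_t=U(D_t,V_{u,t})$. As usual in a POMDP [Kaelbling et al., 1998], a policy depends on the history of observations and actions. We call $X$ a *variable* and its copy $X_t$ a *node*.

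**Definition 1** (Causal POMDP, after Ceriscioli and Mohan [2025, 2026]). A *causal POMDP* for a task is a pair $M=(G,P)$. The graph $G$ has vertices $V\cup\{D\}$ and no edges into $D$. Each edge $Y\to X$ has a *lag* $\ell\in\{0,1\}$, meaning that $Y_{t-\ell}$ is a parent of $X_t$ for every $t$. Edges from $D$ have lag 1, and the edges of lag 0 form no directed cycle. The collection $P$ gives each state variable a strictly positive conditional probability table (CPT) that depends on each of its parents.

The graph may have cycles and self-loops. Erasing its lags gives the *summary graph*. If both $Y_t$ and $Y_{t-1}$ are parents of $X_t$, we say that $G$ has a *double edge*. Walks and paths are directed and may be empty, so a variable counts as its own descendant. We write $\ell(p)$ for the total lag of a walk $p$.

**Modeling persistent shifts.** A local intervention replaces the value $x$ of a variable by $f(x)$ [Richens and Everitt, 2024]. A mixture of local interventions on one variable is a stochastic matrix.

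**Definition 2** (Domain, after Ceriscioli and Mohan [2026]). A *domain* $T$ assigns a stochastic matrix $T_X$ to each $X\in V$. At every timestep, the CPT of $X$ is replaced by

$$P(x\mid pa_X;T)=\sum_{x'}P(x'\mid pa_X)\,T_X(x',x).$$

**Definition 3** (Persistent shift). A *persistent shift* consists of a finitely supported prior over domains and a number $\eta\in(0,1]$. One domain is drawn from the prior and stays in force. The agent knows the shift but not the draw. When it starts, the state has the stationary law of that domain under the idle action. Independently at each timestep, the variables in $V_o\cap V_u$ are shown to the agent with probability $\eta$ and are otherwise masked.

Richens and Everitt [2024] and Ceriscioli and Mohan [2025] also allow masking. Here it plays no role unless the utility depends directly on an observed variable.

**Definition 4** (Optimal policy oracle). An *optimal policy oracle* for $M$ assigns to each persistent shift a policy that maximizes expected discounted future utility after every possible history. A history is possible if its observations have positive probability when its actions are imposed. Two causal POMDPs are *indistinguishable* if they have an optimal policy oracle in common.

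We say that a robust agent *must learn* a feature of $M$ if every candidate model indistinguishable from $M$ has that feature.

## 3 Learning Causal POMDPs from Agents Robust to Persistent Shifts

Section 3.1 concerns mechanisms and Section 3.2 concerns timing. Section 3.3 discusses transfer between agents, and Section 3.4 considers a larger class of shifts.

### 3.1 Eliciting the causal mechanisms

*Assumptions on the task*

**A1** The task is known, so all candidate models share it.

**A2** Each action is the unique maximizer of $U(\cdot,x)$ for some $x\in dom(V_u)$. With two actions, this is Assumption A9 of Ceriscioli and Mohan [2025].

*Assumptions on the causal structure*

**A3** In the true graph, every state variable has a path to $V_u$.

**A4** No candidate model, including the true one, has a double edge.

No edge or CPT is assumed known. "For almost all $(P,U)$" means that, for fixed $G$ and $\gamma$, we exclude a set of Lebesgue measure zero. The exclusion concerns the true model only. The CPTs of a competing model need not be generic.

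**Theorem 1.** *Under A1–A4, for almost all $(P,U)$, every causal POMDP indistinguishable from $M=(G,P)$ has the same summary graph and the same CPTs as $M$.*

*Proof.* See Appendix A. $\square$

The proof has to overcome two obstacles that are absent from one-shot tasks. First, a decision reflects an unknown continuation value. We remove it by integrating along a segment of priors. Second, a persistent intervention cannot fix $X_{t-1}$ while leaving $X_t$ free. We instead let the $j$th variable on a path escape the intervention with a small probability $\varepsilon_j$. The coefficient of $\varepsilon_1\cdots\varepsilon_k$ in the expected utility then isolates one copy of that path in the unrolled graph.

### 3.2 What is learned about timing

Unroll $G$ over all integer times. Call a node *marked* if it is an observed node at a time $t\le0$, or a node of $V_u$ at time 0.

**Definition 5** (Undated diagram). The *undated diagram* of $M$ is the unrolled graph restricted to the marked nodes and their ancestors. Each state node is labeled with its variable and its CPT. Dates are kept only on marked nodes and action nodes.

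Thus two models have the same undated diagram if there is a label-preserving isomorphism between these graphs that fixes every marked node and every action node. The diagram records whether two chains of influence start from the same event, even when it does not record when that event occurred. Although it is usually infinite, equality can be tested in polynomial time (Appendix B.4).

**A5** Either every state variable has at least three values, or every state variable is a descendant of $D$.

**Theorem 2.** *Under A1–A5, for almost all $(P,U)$, a causal POMDP is indistinguishable from $M$ if and only if it has the same undated diagram. The "if" direction holds for all parameters and without A5, and the two models then have exactly the same optimal policy oracles.*

*Proof.* See Appendix B. $\square$

Appendix D shows that A4 cannot be dropped from Theorem 1 and that A5 cannot be dropped from Theorem 2.

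One way to change the lags while preserving the undated diagram is *retiming*, a transformation from circuit design [Leiserson and Saxe, 1991]. Choose integers $\rho(X)$ that vanish on $V_o\cup V_u\cup\{D\}$, keep the CPTs, and set

$$\ell'(Y\to X)=\ell(Y\to X)+\rho(X)-\rho(Y),\tag{1}$$

provided that the new lags satisfy Definition 1.

Retiming is not the only ambiguity. Take a loop $X\rightleftarrows Y$ with no other edges, $V_u=\{X\}$, and $V_o=\emptyset$. Its undated diagram is the same infinite chain whether the loop has total lag 1 or 2, whereas retiming preserves the lag of every cycle.

Such examples disappear when the agent has a reference for time. Call a vertex of $G$ a *clock* if it is $D$, an observed variable, or a variable on a cycle that has an observed descendant. Define the *timing graph* $\widehat G$ by deleting $D$, reversing every edge of lag 1, and merging $V_o$, $V_u$, and the children of $D$ into one vertex.

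**Corollary 1.** *Assume A1–A5 and that every state variable is a descendant of a clock. For almost all $(P,U)$:*

1. *The models indistinguishable from $M$ are exactly its retimings.*
2. *A robust agent must learn the lag of an edge between state variables if and only if that edge lies on a directed cycle of $\widehat G$. Loops count as cycles.*
3. *A robust agent must learn the state-transition function if and only if $\widehat G$ is strongly connected.*

*Proof.* See Appendix B.3. $\square$

### 3.3 Implications for transfer between agents

Ceriscioli and Mohan [2025] suggest that transfer between agents depends on the overlap between the ancestors of their utilities. Under persistent shifts, transfer can fail even when the first agent's ancestors include all those of the second.

In the reservoir example, let $S$ be the observed storm, $R$ the hidden river, and $L$ the reservoir level, with $V_u=\{L\}$ and an edge $D\to L$. Consider two models with the same CPTs:

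$$M_1:\ S_t\to R_t\to L_{t+1},\qquad\qquad M_2:\ S_t\to R_{t+1}\to L_{t+1}.$$

They are retimings of each other, so one controller is optimal in both under every persistent shift.

Let the storms be independent and uniform on three values. Let $R$ copy its parent with probability $1-\alpha$ and be uniform otherwise. The vehicle sees the storms and earns 1 for guessing $R_t$. Its best guess is $S_t$ in $M_1$ and $S_{t-1}$ in $M_2$, and any other guess loses $1-\alpha$ in expectation. The two best guesses differ with probability $2/3$. Hence any vehicle policy derived from the controller has regret at least $(1-\alpha)/3$ at every step after the first, averaged over the two models.

Corollary 1 also says when the problem disappears. In the timing graph of $M_1$, both edges point into $R$, so neither lies on a cycle. If the reservoir also backs up into the river a day later, the edge $L_t\to R_{t+1}$ closes both cycles. The controller must then, almost always, learn all the lags.

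### 3.4 Synchronized shifts

A *synchronized domain* is a finite mixture of domains that is redrawn independently at every timestep. Equivalently, it applies one mixture of joint local interventions at every step. It is time-homogeneous, but it can correlate the perturbations of different variables within a step. *Synchronized shifts* are defined as in Definition 3, using priors over synchronized domains.

**Theorem 3.** *Assume only A1–A3. For almost all $(P,U)$, the only causal POMDP that shares with $M$ an optimal policy oracle for all synchronized shifts is $M$ itself.*

*Proof.* See Appendix C. $\square$

The conclusion of Ceriscioli and Mohan [2025] therefore holds for discounted planners and time-homogeneous shifts, provided that those shifts can be synchronized. The proof adds just one ingredient to ordinary domains: a random event that resets all variables together.

## 4 Conclusions and Future Work

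We studied what optimal planning under lasting changes reveals about an environment. Independent perturbations determine the causal mechanisms and the undated diagram, but can leave the state-transition function open. Synchronized perturbations determine the whole model. Knowledge elicited from a robust agent may therefore need additional information about timing before another agent can use it.

These are identification results. They assume a known objective, exact optimality after every possible history, and a start in steady state. Error bounds for agents with small regret remain open. So does an exact description of indistinguishability under persistent shifts when A4 or A5 fails.

## A Identification of the Mechanisms

### A.1 Setup

The models are invariant under translation in time, so we may place time 0 at the decision being examined. A *plan* is a sequence $d\in\mathcal A^{\mathbb Z}$ that is idle at all but finitely many times.

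We construct the steady state by coupling from the past [Propp and Wilson, 1996]. By positivity, there is $c\in(0,1)$ such that every CPT row is a mixture giving weight $c$ to the uniform distribution. Each state node can thus be sampled from its own independent noise so that, with probability $c$, it ignores its parents. Almost surely there are arbitrarily early timesteps at which all state nodes do so.

For any domain and action sequence, every node is therefore computed by a finite recursion through its ancestors. **This recursion uses the labeled graph and the actions, but not the dates of state nodes.** It gives the limit of the process started from any state in the distant past.

In particular, the transition matrix $K$ for the idle action has a unique stationary law. This law equals $b(I-K+\mathbf 1b)^{-1}$ for any probability row vector $b$, so it is analytic in the positive CPTs. We repeatedly use the fact that a nonzero real-analytic function on a connected open set vanishes only on a set of measure zero.

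### A.2 From policies to values

Call an event $E$ *evidence* if it is determined by finitely many observed nodes at times $t\le0$, excluding those of $V_u$ at time 0. For an action sequence $d$, put

$$J_M(T,E,d)=\sum_{t\ge0}\gamma^t\,\mathbb E_M[\mathbf 1_E\,U_t\mid do(d);T].$$

**Lemma 1.** *Assume A1 and A2, and let $M,M'$ be indistinguishable. For every domain $T$ and evidence $E$, the difference $\Delta(T,E,d)=J_M(T,E,d)-J_{M'}(T,E,d)$ takes the same value on any two plans that agree before time 0.*

*Proof.* **Step 1: constant continuations.** Write $d_{<0}a^\infty$ for the sequence that follows the plan $d$ before time 0 and then plays $a$ forever. We show that $\Delta(T,E,d_{<0}a^\infty)$ does not depend on $a$.

Choose $m$ so that $d$ is idle before $-m$ and $E$ involves no earlier node. By additivity in $E$, we may assume that $E$ specifies all observed nodes at times $-m,\dots,0$, except those of $V_u$ at time 0. Let $h$ be the history that starts at $-m$, has these actions and observations, and is masked only at time 0.

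Let $v^\pi_\eta(T)$ be the expectation of $\mathbf 1_E\sum_{t\ge0}\gamma^tU_t$ when the actions and masks in $h$ are imposed and $\pi$ is followed afterwards. Extend it linearly to formal nonnegative combinations $\mu$ of domains, and put $W_\eta(\mu)=\max_\pi v_\eta^\pi(\mu)$. Primes denote the same quantities in $M'$. If $E$ has positive probability under $\mu$, the oracle's policy for the normalized prior attains this maximum, because it is optimal after $h$.

Fix $a$. By A2, there is a product distribution with full support on $dom(V)$ under which $a$ uniquely maximizes expected utility. Let $Q^a$ be the domain that redraws every variable from its factor in this distribution. Under $Q^a$, all state nodes are independent, and their law depends on neither the model nor the actions. Thus $E$ has positive probability, and $v_\eta^\pi(Q^a)$ is the same in both models.

The functions $W_\eta(T+\lambda Q^a)$ and $W'_\eta(T+\lambda Q^a)$ are convex and Lipschitz in $\lambda\ge0$. At each $\lambda>0$, the common oracle supplies a common maximizer $\pi$, and hence a common subgradient $v_\eta^\pi(Q^a)$. Their derivatives agree almost everywhere, so

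$$W_\eta(T+\lambda Q^a)-W'_\eta(T+\lambda Q^a)=W_\eta(T)-W'_\eta(T).\tag{2}$$

The probability that any of the steps $1,\dots,t$ is unmasked is at most $t\eta$. Hence $v_\eta^\pi\to v_0^\pi$ uniformly in $\pi$ as $\eta\to0$, and (2) also holds at $\eta=0$.

We claim that

$$\lim_{\lambda\to\infty}\big[W_0(T+\lambda Q^a)-\lambda W_0(Q^a)\big]=J_M(T,E,d_{<0}a^\infty).\tag{3}$$

Under $Q^a$ with $\eta=0$, the history is independent of the current value of $V_u$. Playing $a$ forever is therefore optimal, so the bracket is at least the right side of (3).

For the other direction, let $\pi_\lambda$ be a deterministic maximizer for $T+\lambda Q^a$. The bracket equals

$$v_0^{\pi_\lambda}(T)-\lambda\big[W_0(Q^a)-v_0^{\pi_\lambda}(Q^a)\big].$$

The first term is bounded, so the loss of $\pi_\lambda$ under $Q^a$ is $O(1/\lambda)$. By full support, a deviation from $a$ at a time $t$ with $\gamma^t>0$ causes a loss bounded below independently of $\lambda$. For each such $t$, the policy $\pi_\lambda$ thus plays $a$ through time $t$ once $\lambda$ is large. It follows that $v_0^{\pi_\lambda}(T)$, which bounds the bracket from above, tends to the right side of (3).

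Equation (3) also holds in $M'$. Combining it with (2) gives $\Delta(T,E,d_{<0}a^\infty)=W_0(T)-W_0'(T)$, which does not depend on $a$.

**Step 2: arbitrary plans.** The event $E$ remains evidence if the origin is moved to any $n\ge0$, and the terms of $J$ with $t<n$ depend only on $d_{<n}$. By Step 1, $\Delta(T,E,d_{<n}a^\infty)$ does not depend on $a$. Applying this at $n+1$ and then at $n$ gives

$$\Delta(T,E,d_{<n}\,d_n\,a_0^\infty)=\Delta(T,E,d_{<n}\,d_n^\infty)=\Delta(T,E,d_{<n}\,a_0^\infty).$$

We may therefore replace the non-idle actions at times $n\ge0$ by $a_0$, starting with the last, without changing $\Delta$. $\square$

Put $N=|V|$. Call a function $\varphi(d_{-N},\dots,d_0)$ *null* if

$$\sum_{t\ge0}\gamma^t\varphi(d_{t-N},\dots,d_t)$$

takes the same value on any two plans that agree before time 0. Null functions form a linear subspace. Call $g(d_{-N},\dots,d_0)$ *regular* if the only function $\psi(d_{-N},\dots,d_{-1})$ for which $\psi g$ is null is $\psi=0$.

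**Lemma 2.** *Suppose $g$ depends polynomially on parameters in an affine space, and at some parameter value it is a nonconstant function of $d_0$ alone. Then $g$ is regular for almost all parameters.*

*Proof.* At that parameter value, suppose $\psi g$ is null. If $\psi$ is constant, varying $d_0$ shows that $\psi=0$. Otherwise let $d_{-m}$ be the earliest coordinate on which $\psi$ depends. Choose two pasts that differ only there and give different values of $\psi$. With a common continuation, their discounted sums differ only in the term $t=0$. The difference is a nonzero multiple of $g(d_0)$, which depends on $d_0$. This contradicts nullity, so $g$ is regular at that value.

Regularity means that the linear map $\psi\mapsto\psi g$, taken modulo null functions, is injective. A maximal minor of this map is thus a nonzero polynomial in the parameters. $\square$

### A.3 Proof of Theorem 1

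Let $M'$ be indistinguishable from $M$. For each variable outside $V_u$, choose a child that is one step closer to $V_u$ in the summary graph of $M$. Each variable $X$ then has a chosen shortest path

$$X=X^k\to X^{k-1}\to\dots\to X^1\in V_u.$$

Let $\tau_j$ be the total lag from $X^j$ to $X^1$ along this path. We prove by induction on $k$ that:

- $X$ has the same parent variables and CPT in $M'$;
- if $X$ is a child of $D$, the path has the same total lag in $M'$.

By induction, the summary edges into $X^1,\dots,X^{k-1}$ agree in the two models. So the path exists in $M'$. Denote its partial lags there by $\tau'_j$.

**The domain.** Fix a state $s\in dom(V)$, a value $x$ of $X$, and a value $y\ne s_X$. Define $T(\varepsilon)$ for $\varepsilon\in[0,1]^k$ as follows. Every node is set to its value in $s$, except that each copy of $X^j$ is independently *open* with probability $\varepsilon_j$. For $j<k$, an open copy keeps the value drawn from its CPT. An open copy of $X^k$ becomes $y$ if the drawn value is $x$, and becomes $s_X$ otherwise.

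**Reduction to a finite system.** Let $b_s$ be the point mass at $s$. The transition matrix for action $a$ has the form $\mathbf 1b_s+B_a(\varepsilon)$, where $B_a$ is polynomial and $B_a(0)=0$. Near $\varepsilon=0$, the law of the state at time $t$ is

$$b_s\big(I+B_{d_{t-1}}+B_{d_{t-2}}B_{d_{t-1}}+\cdots\big).$$

This series converges in a complex neighborhood of 0, uniformly in $t$ and $d$. Taylor coefficients of $J$ can therefore be taken term by term. Keeping only products of at most $k$ factors gives the law of the process started from $s$ at time $t-k$, with error $O(\|\varepsilon\|^{k+1})$. To compute the coefficient of $\varepsilon_1\cdots\varepsilon_k$ in $\mathbb E[U_0]$, we may thus start from $s$ at time $-k$.

**The coefficient.** In this finite system, the expectation is affine in the opening probability of each individual node. The coefficient is therefore

$$\sum_F\ \sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\ \mathbb E[U_0\mid\text{exactly the nodes of }F'\text{ are open}],\tag{4}$$

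where $F$ ranges over sets containing exactly one copy of each $X^j$.

If the copy of $X^k$ has no path inside $F$ to a node of $V_u$ at time 0, opening it has no effect and the inner sum vanishes. Otherwise, since the chosen path is shortest, such a path visits $X^k,\dots,X^1$ in that order. By A4,

$$F=\{X^j_{-\tau_j}:1\le j\le k\}.$$

There are no further edges between these nodes. A forward edge would shorten the path, and a backward edge would create a cycle in the unrolled graph. All their other state parents therefore take their values in $s$.

The same reasoning applies in $M'$ with $\tau'_j$ in place of $\tau_j$. Indeed, a path inside $F$ from the copy of $X^k$ uses only edges into $X^1,\dots,X^{k-1}$.

If $F'$ omits some $X^j$ with $j<k$, opening $X^k$ has no effect, so these terms cancel in pairs. The two remaining terms of (4) give

$$p(d_{-\tau_k-1})\,g(d).\tag{5}$$

Here $p(a)$ is the CPT probability of $X=x$ when its state parents are as in $s$ and the previous action is $a$. The factor $g(d)$ is the change in expected utility when $X_{-\tau_k}$ is set to $y$ instead of $s_X$, with the rest of $F$ open.

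The function $g$ is polynomial in $U$ and the CPTs of $X^1,\dots,X^{k-1}$. It involves only $d_0$ and the actions $d_{-\tau_j-1}$ for which $j<k$ and $X^j$ is a child of $D$. By induction, it is the same function in $M'$.

**Cancellation.** Consider the parameter value at which, for each $j<k$, the variable $X^j$ differs from its value in $s$ exactly when its parent $X^{j+1}$ does. Let $U$ be the indicator that the action is $a_1$ and $X^1\ne s_{X^1}$. These deterministic CPTs lie in the affine space of normalized tables, and they give $g(d)=\mathbf 1[d_0=a_1]$. By Lemma 2, outside one set of measure zero, $g$ is regular for all the finitely many choices of $X,s,y$. This set does not depend on $M'$.

Apply Lemma 1 to $T(\varepsilon)$ and the sure event, and take the coefficient of $\varepsilon_1\cdots\varepsilon_k$. By (5),

$$\big[p(d_{-\tau_k-1})-p'(d_{-\tau'_k-1})\big]\,g(d)$$

is null. By regularity, the bracket vanishes identically. Taking its action arguments equal gives $p=p'$.

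By A4, every configuration of the state parents of $X$ arises from some $s$. The two CPTs thus agree as functions of $(s,a)$. Each depends on all of its parents, so the parent variables agree. Finally, if $X$ is a child of $D$, then $p$ is nonconstant for some $s,x$. The vanishing of the bracket then forces $\tau_k=\tau'_k$. $\square$

### A.4 Comparison to earlier work

The oracle formulation and the two-valued relabeling of $X$ come from Richens and Everitt [2024]. They and Ceriscioli and Mohan [2025] argue by induction along paths to the utility, and test paths also appear in circuit learning [Angluin et al., 2009]. These arguments intervene on individual nodes of an acyclic graph. Equation (4) replaces that ability when all copies of a variable receive the same intervention.

Lemma 1 replaces their search for a critical mixture by an envelope argument of the kind studied by Milgrom and Segal [2002]. Null functions are the analogue of potential-based shaping terms [Ng et al., 1999].

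The goal-based results cited in Section 1 vary the objective, and Letcher et al. [2026] use the agent's $Q$-values. We use only actions for a single objective, and recover the mechanisms of hidden variables. That retiming preserves input–output behavior is classical [Leiserson and Saxe, 1991]. The main content of Theorem 2 and Corollary 1 is the converse, that optimal policies leave no ambiguity beyond the stated one.

## B Identification of the Undated Diagram

Throughout this appendix, A3 and A4 hold.

### B.1 Routes

Let $\ell,\ell'$ be two valid assignments of lags to the same summary graph. A *route* is a walk $p$ in that graph together with a marked node $X_t$, where $X$ is the last vertex of $p$. If $p$ starts at $Z$, the *origin* of the route under $\ell$ is $Z_{t-\ell(p)}$.

**Lemma 3.** *With the same CPTs, $\ell$ and $\ell'$ give the same undated diagram if and only if both of the following hold.*

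*(C1) Every route starting at $D$ has the same origin under $\ell$ and $\ell'$.*

*(C2) Two routes starting at a state variable have a common origin under $\ell$ exactly when they do under $\ell'$.*

*Proof.* The nodes of the diagram are the origins of routes, and a node has at most one parent of each variable. An isomorphism must therefore send the $\ell$-origin of each route to its $\ell'$-origin, which gives both conditions. Conversely, the conditions make this map a well-defined bijection that fixes action nodes. It fixes marked nodes, which are the origins of empty walks. Extending a route by one edge shows that it preserves parents. $\square$

**Lemma 4.** *Assume A5. Suppose that, in the unshifted environment, the marked nodes have the same joint law under $\ell$ and $\ell'$ for all positive tables and all plans. Then (C1) and (C2) hold.*

*Proof.* We use a graphical construction in the style of Harris [1978]. Name one value of each variable *red*. If all variables have at least three values, name another *blue*. The remaining values are *blank*. The action $a_1$ is red, and all other actions are blank.

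Each copy of $X$ independently draws at most one instruction. For each color $\chi$ and parent $Y$, the instructions are:

- "take color $\chi$," with probability $\beta_X^\chi$;
- "take color $\chi$ if the parent $Y$ has it," with probability $w_{YX}^\chi$.

A node that receives no color takes a uniformly random blank value. For small positive weights, this defines positive tables.

For a walk $p$, let $m^\chi(p)$ be the product of its edge weights $w^\chi$, multiplied by $\beta_Z^\chi$ if it starts at a state variable $Z$. A node has color $\chi$ exactly when its instructions lead back along a walk to an unconditional instruction, or an action, of that color. Different walks give disjoint events. The resulting power series converge for small weights, so equal probabilities have equal coefficients. The monomial $m^\chi(p)$ determines the first vertex of $p$ and its multiset of edges, and hence its total lag under both assignments.

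**Proof of (C1).** Take a route with walk $p$ starting at $D$. Use the plan that plays $a_1$ at its $\ell$-origin and is otherwise idle. Under $\ell$, the monomial $m^{\rm red}(p)$ occurs in the probability that the marked node is red. It must also occur under $\ell'$, which forces $\ell'(p)=\ell(p)$.

If all state variables descend from $D$, then (C2) follows by prefixing the same walk from $D$ to both routes. From now on, assume that all variables have at least three values, and use the idle plan.

**Test pairs.** A *test pair* is either an ordered pair of distinct marked nodes, or the two parents of a node $X_0$ belonging to specified state variables $Y\ne Y'$. The dates of a pair of the second kind depend on the lags. Let $\theta$ be the probability that the first node is red and the second is blue. We claim that $\theta$ is the same under $\ell$ and $\ell'$.

For marked nodes this is the hypothesis. For parents of $X_0$, give $X$ one further instruction, with small probability $\kappa>0$: "take color red if $Y$ is red and $Y'$ is blue." Let $\theta_\kappa$ be the resulting value of $\theta$. The stationary probabilities $r_Z$ of red satisfy

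$$r_Z=\beta^{\rm red}_Z+\sum_{Z'\in V}r_{Z'}\Lambda_{Z'Z}+\kappa\theta_\kappa\mathbf 1[Z=X],$$

where $\Lambda$ is the matrix of red edge weights between state variables. By A3, $X$ has a descendant $Z\in V_u$. Solving the system expresses $r_Z$ as an affine function of $\theta_\kappa$, with slope $\kappa[(I-\Lambda)^{-1}]_{XZ}>0$. Its coefficients do not involve the lags. Since $Z_0$ is marked, $r_Z$ agrees under the two assignments, and so does $\theta_\kappa$. Letting $\kappa\to0$ proves the claim.

A node cannot draw instructions of both colors, and distinct nodes draw independently. Consequently,

$$\theta=\sum_{(p,p')}m^{\rm red}(p)\,m^{\rm blue}(p').\tag{6}$$

The sum is over walks from state variables into the two test nodes that share no node when unrolled.

**Proof of (C2).** Call a test pair with two such walks, not necessarily disjoint, *discordant* if the walks have a common origin under exactly one of $\ell,\ell'$. We use the following observation.

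> $(*)$ Suppose two walks start at the same state variable, end at the same variable, and have equal lag under exactly one assignment. Then there is a discordant pair of walks of smaller total length.

To see this, delete their longest common final segment. The remainders cannot both be empty. Nor can exactly one be empty, since the other would be a nonempty closed walk, which has positive lag under both assignments. They therefore end in edges $Y\to X$ and $Y'\to X$ with $Y\ne Y'$. Deleting these two edges gives discordant walks into a test pair.

Suppose (C2) fails. If the two offending routes end at distinct marked nodes, they are discordant. Otherwise $(*)$ applies. So a discordant pair exists. Choose one, $(p,p')$, of minimum total length over all test pairs. By symmetry, assume it has a common origin under $\ell$ but not under $\ell'$.

Under $\ell$, every pair of walks into these test nodes with monomial $m^{\rm red}(p)m^{\rm blue}(p')$ has a common origin. This monomial is therefore absent from (6). It must also be absent under $\ell'$, so $p$ and $p'$ share a node when unrolled under $\ell'$.

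Cut both walks at that node. Their final parts have a common origin under $\ell'$ and smaller total length. By minimality, they also have a common origin under $\ell$. The initial parts then have equal lag under $\ell$ and unequal lag under $\ell'$. Now $(*)$ gives a shorter discordant pair, a contradiction. $\square$

### B.2 Proof of Theorem 2

Suppose the undated diagrams agree. Give corresponding nodes the same noise in the construction of Appendix A.1. For every domain and action sequence, the marked nodes then take the same values in both models. By translation, the observations through time $t$ and the variables $V_u$ at time $t$ have the same joint law for every $t$. Masking is independent of the state. Every policy therefore has the same value in both models, after every possible history and under every shift. Their optimal policy oracles coincide.

Conversely, by Theorem 1, an indistinguishable model is obtained from $M$ by replacing its lags $\ell$ with one of finitely many assignments $\ell'$. Fix $\ell'$, and consider the equations supplied by Lemma 1 for the unshifted domain. For a plan, $J$ is a finite sum followed by a tail involving $(I-\gamma K)^{-1}$. These equations are thus analytic in $(P,U)$ on the connected space of positive tables and arbitrary utilities.

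If one of the equations is not an identity, discard its zero set. Outside that set, $\ell'$ is ruled out.

Otherwise all the equations hold for all $(P,U)$. Substitute $U(a,x)=\mathbf 1[a=a_1]\varphi(x)$, with $\varphi$ arbitrary. Compare two plans that have the same past, are idle after time 0, and have $d_0=a_1$ and $d_0=a_0$ respectively. The second gives $J=0$ in both models. The first gives

$$J=\mathbb E[\mathbf 1_E\,\varphi(V_{u,0})\mid do(d_{<0})],$$

which must therefore agree under $\ell$ and $\ell'$. As $E$ and $\varphi$ vary, these expectations determine the joint law of the marked nodes. Lemmas 4 and 3 show that the undated diagrams agree. $\square$

### B.3 Proof of Corollary 1

**Part 1.** A retiming moves the origin of every route from $X$ by $\rho(X)$. It therefore satisfies (C1) and (C2).

Conversely, suppose the undated diagrams agree, and put $\delta=\ell'-\ell$. We show that $\delta(p)$, for a walk $p$ ending in $V_o\cup V_u$, depends only on its first vertex. By prefixing a fixed walk from a clock, it suffices to show this when the first vertex is a clock $Z$.

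If $Z$ is $D$ or is observed, the origin keeps its date, so $\delta(p)=0$. Otherwise take a cycle $r$ through $Z$ and a walk $q$ from $Z$ to an observed variable. For large $n$, the time

$$t=\ell(q)-n\ell(r)-\ell(p)$$

is nonpositive. The route that traverses $r$ $n$ times, follows $p$, and ends at time 0 has the same $\ell$-origin as the route that follows $q$ and ends at time $t$. By (C2), $n\delta(r)+\delta(p)=\delta(q)$ for all large $n$. Hence $\delta(r)=0$ and $\delta(p)=\delta(q)$.

Define $\rho(X)=-\delta(p)$ for any such walk from $X$, and $\rho(D)=0$. Empty walks show that $\rho$ vanishes on $V_o\cup V_u$. Prefixing one edge gives (1). Theorem 2 completes the proof.

**Part 2.** Since edges from $D$ must keep lag 1, a valid $\rho$ also vanishes on the children of $D$. It is thus a function on $\widehat G$. The remaining lags in (1) lie in $\{0,1\}$ exactly when $\rho$ increases by 0 or 1 along each edge of $\widehat G$. A lag changes exactly when the increase is 1. Cycle lags are preserved, so no cycle of lag 0 can appear.

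The increases around a directed cycle sum to zero, so all of them vanish. If an edge $u\to v$ lies on no directed cycle, take the indicator of the vertices reachable from $v$, and subtract its value at the merged vertex. This is a valid retiming that changes the lag of that edge.

**Part 3.** By A3, $\widehat G$ is weakly connected. It is therefore strongly connected exactly when all its edges lie on directed cycles.

It remains to check that different lags give different transition functions for almost all $P$. Suppose the lag of $Y\to X$ differs. Then $Y\ne X$, since self-loops have lag 1. Let $X$ depend only on $Y$, and make all other tables uniform. The transition function depends on the previous state when this lag is 1, but not when it is 0. The difference between the two transition functions is thus a nonzero polynomial in $P$. $\square$

### B.4 Complexity of comparing undated diagrams

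First compare the summary graphs and CPTs. Then add a vertex $*$ with a self-loop of lag 1 and an incoming edge of lag 0 from each observed variable. Routes can now be represented by walks that end in $V_u\cup\{*\}$ at time 0.

Two routes with a common $\ell$-origin can be traced backward so that their dates differ by at most one, by extending the later route first. Such pairs correspond to walks in a graph on $O(|V|^2)$ triples $(X,Y,j)$, where $j\in\{-1,0,1\}$ is the difference of dates. These walks end at triples $(X,X,0)$ with $X\in V$. Weight each move by the change in the difference of $\ell'$-dates.

One direction of (C2) says that all these walks have weight zero, and the other direction is symmetric. Condition (C1) has the same form in the summary graph, with weights $\ell'-\ell$. In each case, discard the vertices that lie on no relevant walk. The condition then holds exactly when the weights are differences of a potential that vanishes at the starting and ending vertices. A graph search checks this in polynomial time.

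## C Identification under Synchronized Shifts

*Proof of Theorem 3.* The steady state exists as in Appendix A.1, after conditioning on the domain drawn at each step. The proof of Lemma 1 applies unchanged to a synchronized domain. Let $M'$ share an oracle with $M$.

For each variable $X$, minimize lexicographically the pair (total lag, number of vertices) over paths from $X$ to $V_u$ in $M$. We prove by induction on this pair that $X$ has the same parents, lags, and CPT in $M'$. Take an optimal path $X=X^k\to\dots\to X^1$, of lag $\tau$. Its final segments are optimal. Thus $X^j$ has a pair $(\tau_j,j)$, and the induction hypothesis covers every $j<k$.

Fix two states $s,\bar s$ and values $x$ and $y\ne s_X$ of $X$. Define $T(\varepsilon)$ from $s,x,y$ as in Appendix A.3. At each timestep, apply $T(\varepsilon)$ with probability $z<1$, and otherwise set the whole state to $\bar s$. Conditioning on the last such reset gives

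$$\mathbb E[U_0]=(1-z)\sum_{n\ge0}z^n\,u_n(\varepsilon,d),$$

where $u_n$ is the expected utility at time 0 of the process started from $\bar s$ at time $-n$ and run under $T(\varepsilon)$.

The $u_n$ are uniformly bounded. We may therefore apply Lemma 1, divide by $1-z$, and compare coefficients of $z^{\tau+1}$. Since $\tau+1\le N$, this shows that $u_{\tau+1}-u'_{\tau+1}$ is null. This difference is polynomial in $\varepsilon$, so its coefficient of $\varepsilon_1\cdots\varepsilon_k$ is also null.

Compute that coefficient in either model using (4). All nodes of $F$ now have dates at least $-\tau$. A set $F$ contributes only if its copy of $X^k$ has a path inside $F$ to $V_u$ at time 0. This path uses only edges into $X^1,\dots,X^{k-1}$, which agree in the two models, including their lags. It has lag at most $\tau$ and at most $k$ vertices, so it is optimal. Its final segments are also optimal, which forces

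$$F=\{X^j_{-\tau_j}:1\le j\le k\}.$$

There are no further edges within $F$. A forward edge would give a path of equal lag with fewer vertices, and a backward edge would give a cycle.

The other state parents of these nodes take their values from $\bar s$ at time $-\tau-1$, and from $s$ at later times. As in (5), the coefficient is $p(d_{-\tau-1})g(d)$, where now

$$p(a)=P\big(X_t=x\mid\text{parents at }t\text{ as in }s,\ \text{state parents at }t-1\text{ as in }\bar s,\ D_{t-1}=a\big).$$

By induction, $g$ agrees in the two models. The deterministic tables used in Appendix A.3 again give $g=\mathbf 1[d_0=a_1]$, so $g$ is regular for almost all $(P,U)$. Hence $p=p'$.

The states $s$ and $\bar s$ were chosen independently. They therefore cover every configuration of the parents of $X$, even with double edges. The CPTs agree as functions of both timesteps and the action, and so their parents and lags agree as well. $\square$

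## D Non-identifiability without A4 or A5

In both examples, nothing is observed and the action has no children. Optimal policies then depend only on the stationary law of $V_u$.

**Double edges.** Let $Y$ have no parents, let $X_t$ have parents $Y_t$ and $Y_{t-1}$, and let $V_u=\{X\}$. In every domain, these two parents are independent and identically distributed. Exchanging the two arguments of the CPT of $X$ therefore leaves the law of $X_t$ unchanged. Almost every CPT is changed by this exchange, so Theorem 1 fails without A4.

**Binary variables.** Take variables $Y,A,Z,C$, with $Z$ binary and $V_u=\{Z,C\}$. Give two models the same CPTs and the following lags.

| Edge | $Y\to Z$ | $Y\to A$ | $A\to Z$ | $Z\to C$ |
|---|---|---|---|---|
| $M$ | 0 | 1 | 0 | 1 |
| $M'$ | 1 | 0 | 0 | 1 |

In any domain, the $Y_t$ are independent and identically distributed. After summing out $A$, the node $Z_t$ is drawn from one kernel applied to $(Y_t,Y_{t-1})$ in $M$, and to $(Y_{t-1},Y_t)$ in $M'$. The two processes $Z$ are therefore time reversals of each other in law.

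Every stationary binary process satisfies

$$P(Z_{-1}=0,Z_0=1)=P(Z_{-1}=1,Z_0=0).$$

So $(Z_{-1},Z_0)$, and hence $(Z_0,C_0)$, has the same law in both models. The models are indistinguishable for all parameters.

However, the routes $Y\to A\to Z$ and $Y\to Z\to C$, ending at time 0, have the common origin $Y_{-1}$ in $M$. In $M'$ their origins are $Y_0$ and $Y_{-2}$. The undated diagrams differ, so Theorem 2 fails without A5.
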